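# IN ONE LAYER, AN EXTRA HEAD IS WORTH Θ(N) RELU NEURONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the worst-case price of a missing head for one-layer softmax transformers with a ReLU feed-forward block, exact arithmetic and no normalization. For each fixed $h$, there is a problem on $N$ bits that $h+1$ heads solve with an affine readout, while $h$ heads of any dimension need $\Omega(N)$ neurons. Conversely, one head and $O(N)$ neurons simulate any fixed transformer of this kind.

---

A one-layer transformer with $h+1$ heads can solve a problem that no fixed one-layer transformer with $h$ heads solves (Anonymous, 2026). At any given input length, however, a large enough feed-forward block makes up for the missing head. How large must it be? The known proof passes through a Ramsey theorem and gives no explicit rate. Its separating language, $\mathsf{PowGraph}$, cannot give a good one, because one head and $O(\log N)$ neurons solve it (Section 3.2). This leaves open whether heads are always cheap to replace.

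**Main result:** We consider a language $\mathsf{RatGraph}_h$, which asks whether a point lies above the graph of a rational function with $h$ poles. Both are given in binary. For each fixed $h\ge1$, in one-layer ReLU transformers:

- $h+1$ heads solve $\mathsf{RatGraph}_h$ with additive positional encodings and no neurons.
- $h$ heads need $\Omega(N)$ neurons, whatever their dimension, weights and encodings. If the head dimension and the feed-forward depth are bounded, they need width $2^{\Omega(N)}$. If the number of neurons and the vocabulary are bounded, they need $\Omega(N)$ steps of chain of thought.
- These lower bounds hold even for beating a coin toss by $2^{-o(N)}$ under an explicit distribution.

We also show where the improvement stops. One head and $O(N)$ neurons simulate every fixed transformer, so the linear bound is optimal. Under the uniform distribution, one head and a constant number of neurons simulate it with any constant error, so some special distribution is necessary.

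Anonymous (2026) asks whether the construction for $\mathsf{PowGraph}$ can be made additive. We do not settle this for that language, but our results show that the hierarchy itself holds with additive encodings. Our positional vectors depend on $N$, as the model permits. Our construction uses exact arithmetic, and its margin can be exponentially small.

**Related work** Tesfaye et al. (2026) and Rajaraman et al. (2026) separate head counts without a feed-forward block, and Hsu & Xu (2026) trade heads against the degree of a polynomial readout. Van Doornmalen et al. (2026) give a further separation of one head from two. The size bounds of Kozachinskiy et al. (2025) and Hsu (2026) concern problems that are hard for every constant number of heads, so they do not distinguish $h$ from $h+1$.

The closest quantitative separation is due to Yu et al. (2026), who prove exponential bounds for approximating functions of real-valued tokens with too few heads. They assume bounded weights and a two-layer feed-forward block, and their bound vanishes when the head dimension is comparable to the input length. Our linear bound needs none of these restrictions.

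We start from the representation of heads as ratios (Kozachinskiy et al., 2026), but count parameters instead of degrees. Section 2.2 combines multi-level partition trees (see Matoušek, 1992) with polynomial partitioning (Guth & Katz, 2015), in the manner of Agarwal et al. (2013). Its induction resembles that of Chattopadhyay et al. (2019) for equality oracles. Thin neighborhoods of curves serve as hard ranges in Afshani & Cheng (2021), and Hatami et al. (2022) obtain small discrepancy by sampling on both sides of a boundary. Lemma 2.5 is a Jacobian argument in the style of Christ (1998).

## 1 MODEL AND MAIN RESULT

We use the model of Anonymous (2026). A transformer on inputs $z\in\{0,1\}^N$ has a readout position $\rho$ and an arbitrary real vector $e(i,a)$ for each position $i$ and bit $a$. The embedding is *additive* if $e(i,a)=\pi_i+\tau_a$. Writing $e_i=e(i,z_i)$, head $j$ outputs

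$$\mathcal H_j(z)=\frac{\sum_i \exp\langle W_Q^je_\rho,W_K^je_i\rangle\,W_V^je_i}{\sum_i \exp\langle W_Q^je_\rho,W_K^je_i\rangle}.\tag{1}$$

The head outputs, of total dimension $D$, enter a network with $s$ *neurons*. Each neuron applies ReLU to an affine function of the head outputs and earlier neurons. The transformer accepts if a final affine function of these quantities is positive. Arithmetic is exact, and there is no normalization.

In general, everything may depend on $N$. A family of transformers is *fixed* if only the embedding and $\rho$ depend on $N$. In the additive case we also require that $\tau_0,\tau_1$ do not.

For chain of thought over a vocabulary $\Sigma$, the network has one output per symbol. The symbol with the largest output, with ties broken in a fixed order, is appended and becomes the next readout position. It has an arbitrary position-dependent embedding. After $T$ steps, the last symbol determines the answer.

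Let $h,b\ge1$ and $N=(2h+3)b$. Cut $z$ into $2h+3$ blocks of $b$ bits, and read a block with binary value $m$ as the number $m/(2^b-1)\in[0,1]$. Call these numbers $x,y,\theta_0,\dots,\theta_{2h}$, and define

$$f_\theta(x)=\frac1{h+3}\Big(2-\theta_0+\sum_{j=1}^h\frac{1+\theta_j}{x+2j+\theta_{h+j}}\Big),\qquad \mathsf{RatGraph}_{h,N}(z)=\mathbf 1\{y>f_\theta(x)\}.$$

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. For all $h,b\ge1$, there is a distribution on $\{0,1\}^N$ under which every one-layer transformer with at most $h$ heads and $s$ neurons agrees with $\mathsf{RatGraph}_{h,N}$ with probability at most*

$$\frac12+2^{\,Ch^5t-N/(Ch^4)}.$$

*Here one may take*

*(a) $t=s+1$, without chain of thought;*

*(b) $t=\ell D^5\log_2(2w)$, without chain of thought, if the neurons form $\ell\ge1$ layers of width at most $w$;*

*(c) $t=T(s+|\Sigma|)$, with $T\ge1$ steps of chain of thought.*

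In particular, exact computation requires $t=\Omega(N/h^9)$, so the separation persists when $h$ grows as fast as $N^{1/10}$.

**Theorem 1.2.** *For every $h\ge1$, a fixed one-layer transformer with $h+1$ heads, additive embeddings of dimension $2h+3$ and no neurons computes $\mathsf{RatGraph}_{h,N}$ for all $b$.*

The last two theorems concern transformers without chain of thought.

**Theorem 1.3.** *Every one-layer transformer with $H$ heads of total dimension $D$ and with $s$ neurons agrees on $\{0,1\}^N$ with a one-layer, one-head transformer that has $2s+O(HDN)$ neurons.*

**Theorem 1.4.** *For every fixed one-layer transformer and every $\varepsilon>0$, some fixed one-layer, one-head transformer agrees with it on at least $(1-\varepsilon)2^N$ inputs of each length $N$. Its embedding need not be additive.*

## 2 THE LOWER BOUND

Put $d=2h$. Write $z=(u,v)\in U\times V$, where $u$ encodes $(x,y)$ and $v$ encodes $\theta$. For $A\subseteq U$ and $B\subseteq V$, let $|A|$ and $|B|$ denote their *densities* in $U$ and $V$. We call $A\times B$ a *rectangle*.

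### 2.1 FROM HEADS TO TREES OF TESTS

A *test* is a predicate on $U\times V$ of the form

$$c+\sum_{j=1}^h\frac{a_j(u)+a_j'(v)}{Z_j(u)+Z_j'(v)}>0,\tag{2}$$

where $c\in\mathbb R$, the functions $a_j,a'_j$ are real, and the functions $Z_j,Z_j'$ are positive. A *tree* is a binary decision tree with a test at each internal node. Different nodes may use unrelated functions.

**Proposition 2.1.** *In each case of Theorem 1.1, and for each $\sigma\in\{0,1\}$, a tree of depth $O(t)$ agrees with the transformer whenever $z_\rho=\sigma$. The implied constant is absolute.*

*Proof.* Freeze the queries at their values for $z_\rho=\sigma$. Both sums in (1) split into a part depending on $u$ and a part depending on $v$. Hence the positivity of any affine function of the head outputs is a test. Missing heads are represented by zero numerators.

(a) Visit the neurons in order. Once we know which earlier neurons are active, the next preactivation is an affine function of the head outputs. One test per neuron and one for the output suffice.

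(b) For any $w$ linear forms on $\mathbb R^{D+1}$, all their signs can be determined by adaptively querying the signs of $O(D^5\log(2w))$ linear forms (Kane et al., 2018, Theorem 1.1). Apply this to the vector of head outputs extended by a constant $1$, one layer at a time. Each sign query costs two tests.

(c) At the start of a step, the path in the tree determines the symbols generated so far, and hence the queries. These symbols contribute constants to (1), which we absorb into $a_j$ and $Z_j$. Then $s$ tests determine the active neurons, and $|\Sigma|-1$ more find the next symbol. □

**Plan of the proof.** A test sees $v$ through $d$ real numbers, whereas the curve $f_\theta$ has $d+1$ parameters. This alone is no obstruction, since one real number can encode all of $v$. The difference appears on rectangles.

Suppose that a function has correlation at most $\eta|A|^\alpha|B|^\beta$ with every rectangle $A\times B$. Section 2.2 shows that if $\alpha+d\beta>d$, then each additional test increases this bound by only a constant factor. Section 2.3 shows that the extra parameter of $f_\theta$ provides such exponents, with $\eta$ exponentially small.

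### 2.2 THE DIMENSION OBSTRUCTION

We use two classical facts.

- If $\binom{\Delta+d}{d}>m$, then any $m$ finite subsets of $\mathbb R^d$ can be *bisected* by a nonzero polynomial of degree at most $\Delta$. That is, the polynomial is positive on at most half, and negative on at most half, of each set (Guth & Katz, 2015, Section 4).
- If $g$ is a polynomial on $\mathbb R^m$ of degree at most $\Delta$, where $\Delta\ge1$, then $\{g\ne0\}$ has at most $6(2\Delta)^m$ connected components (Warren, 1968).

Put $L=7(4d^3)^d$.

**Lemma 2.2.** *Fix a test, a set $B\subseteq V$ and a power of two $r\ge2$. Then $B$ has a partition into at most $Lr^d$ parts such that:*

1. *each part is a singleton or has density at most $|B|/r^d$;*
2. *for each $u\in U$, the test is nonconstant on at most $Lr^{d-1}$ parts.*

*Proof.* Associate with $v\in B$ the point $(\xi,\zeta)\in\mathbb R^d$ given by $\xi_j=a_j'(v)$ and $\zeta_j=\sqrt{Z_j'(v)}$. The test asks whether the continuous function

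$$F_u(\xi,\zeta)=c+\sum_{j=1}^h\frac{a_j(u)+\xi_j}{Z_j(u)+\zeta_j^2}$$

is positive at this point. Since $U$ and $B$ are finite, we can lower $c$ slightly so that no answer changes and none of these values is zero. We then perturb the points, again changing no answer, so that all their coordinates are algebraically independent over $\mathbb Q$.

We bisect the points repeatedly. Each round splits every current set into its positive and negative parts and sets aside the zeros. For $l=1,\dots,\log_2r$, perform $d$ rounds using polynomials of degree at most $d2^l$. This is possible because there are fewer than $2^{dl}\le\binom{d2^l+d}{d}$ current sets.

The product $g$ of all these polynomials has degree at most $\Delta=2d^2r$. Each component of $\{g\ne0\}$ contains at most a fraction $r^{-d}$ of the points.

Take one part for each component that contains a point, and a singleton for each point on $\{g=0\}$. There are fewer than $\binom{\Delta+d}{d}\le(2\Delta)^d$ points of the second kind. Indeed, the determinant of the monomials of degree at most $\Delta$, evaluated at $\binom{\Delta+d}{d}$ points, is a nonzero integer polynomial in their coordinates, so it does not vanish at our points. The number of parts is thus at most $7(2\Delta)^d\le Lr^d$.

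Now fix $u$. If the test is nonconstant on a part, then $F_u$ has a zero in the corresponding component. Solving for $\xi_1$ shows that $\{F_u=0\}$ is a graph $\xi_1=R/Q$ over the other $d-1$ coordinates. Here $Q=\prod_{j\ge2}(Z_j(u)+\zeta_j^2)$ is positive and has degree $d-2$, and $\deg R\le d$.

Substitute $R/Q$ for $\xi_1$ in $g$ and multiply by $Q^\Delta$. The result is a polynomial $\tilde g$ on $\mathbb R^{d-1}$ of degree at most $d\Delta$. Over each component of $\{\tilde g\ne0\}$, the graph stays in one component of $\{g\ne0\}$. Over $\{\tilde g=0\}$ it lies in $\{g=0\}$. So it meets at most $6(2d\Delta)^{d-1}\le Lr^{d-1}$ components. □

**Proposition 2.3.** *Let $\alpha,\beta\in(0,1]$ satisfy $\kappa=\alpha+d\beta-d>0$. Let $\Psi$ be a signed measure on $U\times V$ with $|\Psi(A\times B)|\le\eta|A|^\alpha|B|^\beta$ for all rectangles. Let $r$ be the least power of two with $r^\kappa\ge2L$, and put $M=4Lr^d$. If $E$ is the set accepted by a tree of depth at most $n$, then for all rectangles*

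$$|\Psi(E\cap(A\times B))|\le M^n\eta\,|A|^\alpha|B|^\beta.\tag{3}$$

*Proof.* We use induction on $n$ and, for fixed $n$, on the number of elements of $B$. The cases $n=0$ and $B=\emptyset$ are immediate.

Apply Lemma 2.2 to the test at the root, obtaining parts $B_i$. For each $i$, split $A=A_i^0\cup A_i^1\cup A_i^*$ according to whether the test is always false, always true or nonconstant on $\{u\}\times B_i$.

On $A_i^0\times B_i$ and on $A_i^1\times B_i$, the tree agrees with one of its two subtrees. There are at most $2Lr^d=M/2$ such rectangles. By induction on $n$, together they contribute at most half the right side of (3).

If $A_i^*\neq\emptyset$, then $B_i$ is not a singleton. Hence $|B_i|\le|B|/r^d$, and the induction on $B$ applies to $A_i^*\times B_i$. Lemma 2.2 also gives $\sum_i|A_i^*|\le Lr^{d-1}|A|$, so by concavity

$$\sum_i|A_i^*|^\alpha\le(Lr^d)^{1-\alpha}\big(Lr^{d-1}|A|\big)^\alpha=Lr^{d-\alpha}|A|^\alpha.$$

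These rectangles therefore contribute at most $Lr^{d-\alpha-d\beta}=Lr^{-\kappa}\le\frac12$ times the right side of (3). □

### 2.3 FROM CURVES TO RECTANGLES

Put $\delta=2^{2-b}$ and $\Theta=[0,1]^{d+1}$. We may assume $\delta\le1/(h+3)$, since otherwise Theorem 1.1 is trivial for large $C$.

The hard distribution is as follows. Choose $x\in[0,1]$, $\theta\in\Theta$ and a sign $\pm$ uniformly and independently, and set $y=f_\theta(x)\pm\delta$. Since $\frac1{h+3}\le f_\theta(x)\le\frac{h+2}{h+3}$, we have $y\in[0,1]$. Encode a coordinate lying in $[m2^{-b},(m+1)2^{-b})$ by the block with binary value $m$.

This rounding moves each coordinate by at most $2^{-b}$. The absolute values of the partial derivatives of $f$ in $x$ and $\theta$ sum to at most $(1+h/2+\pi^2/6)/(h+3)<1$. Thus $y-f_\theta(x)$ changes by less than $\delta$, and $\mathsf{RatGraph}_{h,N}(z)=1$ exactly when the sign is $+$.

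Define

$$\Psi(E)=\Pr[z\in E\mid+]-\Pr[z\in E\mid-].$$

A classifier that accepts $E$ is correct with probability $\frac12+\frac12\Psi(E)$.

Identify $A\subseteq U$ and $B\subseteq V$ with their preimages under rounding in $[0,1]^2$ and $\Theta$. Their Lebesgue measures are $|A|$ and $|B|$, and

$$\Psi(A\times B)=\int_B\int_0^1\phi_x(\theta)\,dx\,d\theta,\qquad \phi_x(\theta)=\mathbf 1_A(x,f_\theta(x)+\delta)-\mathbf 1_A(x,f_\theta(x)-\delta).\tag{4}$$

We prove two bounds on this quantity. The first is small for every rectangle, and the second has the exponents we need.

**Lemma 2.4.** *Every rectangle satisfies $|\Psi(A\times B)|\le6\big((h+3)\delta\big)^{1/4}$.*

*Proof.* By the Cauchy–Schwarz inequality,

$$\Psi(A\times B)^2\le\int_0^1\!\!\int_0^1\!\!\int_\Theta \phi_x(\theta)\phi_{x'}(\theta)\,d\theta\,dx\,dx'.$$

Fix $x\ne x'$ and all coordinates of $\theta$ except $(\theta_0,\theta_1)$. Put $\omega=1/(x+2+\theta_{h+1})$, and define $\omega'$ likewise from $x'$. Then $\omega'\le\frac12$ and $|\omega-\omega'|\ge|x-x'|/16$. Translating $(\theta_0,\theta_1)$ by

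$$p=\frac{2\delta(h+3)}{\omega-\omega'}\,(\omega',1)$$

raises $f_\theta(x)$ by $2\delta$ and leaves $f_\theta(x')$ unchanged.

Regard $G=\mathbf 1_A(x,f_\theta(x)-\delta)\,\phi_{x'}(\theta)$ as a function of $(\theta_0,\theta_1)\in\mathbb R^2$. Then $|G|\le1$ and $\phi_x\phi_{x'}=G(\cdot+p)-G$. So the integral of $\phi_x\phi_{x'}$ over the unit square is bounded in absolute value by the area of the symmetric difference of the square and its translate. This area is at most

$$2\|p\|_1\le\frac{96(h+3)\delta}{|x-x'|}.$$

The integral is also at most $1$, and hence at most the square root of this bound. Since $\iint|x-x'|^{-1/2}\,dx\,dx'=8/3$, we obtain $\Psi(A\times B)^2\le\frac83\sqrt{96(h+3)\delta}$, which implies the lemma. □

**Lemma 2.5.** *Let $K=(d+1)(d+2)/2$. Every rectangle satisfies*

$$|\Psi(A\times B)|\le16d^3\,|A|^{(d+1)/K}\,|B|^{1-1/K}.$$

*Proof.* Let $S$ be a vertical translate of $A$. Put $X_\theta=\{x\in[0,1]:(x,f_\theta(x))\in S\}$, and let $\lambda(\theta)$ be its measure. By (4), $\Psi(A\times B)$ is a difference of two nonnegative integrals of the form $\int_B\lambda$. By Hölder's inequality, it suffices to prove

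$$\int_\Theta\lambda(\theta)^K\,d\theta\le(16d^3)^K|A|^{d+1}.\tag{5}$$

Fix distinct $x_0,\dots,x_d\in[0,1]$. The map $\theta\mapsto(f_\theta(x_0),\dots,f_\theta(x_d))$ is injective on $\Theta$. Indeed, $f_\theta-f_{\theta'}$ has a numerator of degree at most $d$, so $d+1$ zeros force $f_\theta=f_{\theta'}$. The poles lie in disjoint intervals and have nonzero residues, so the function determines $\theta$.

Write $\zeta_j=2j+\theta_{h+j}$ and $\Gamma=\prod_{i<i'}|x_i-x_{i'}|$. In Cauchy's determinant formula with $d+1$ poles, send one pole to infinity and merge the others in pairs. This gives

$$\Big|\det\Big[\,1,\ \frac1{x_i+\zeta_j},\ \frac1{(x_i+\zeta_j)^2}\Big]\Big|=\frac{\Gamma\,\prod_{j<j'}(\zeta_j-\zeta_{j'})^4}{\prod_{i,j}(x_i+\zeta_j)^2},$$

where the rows are indexed by $i$ and each $j$ supplies two columns.

The absolute Jacobian of our map is this quantity times $(h+3)^{-(d+1)}\prod_{j=1}^h(1+\theta_j)$. We have $|\zeta_j-\zeta_{j'}|\ge1$, $x_i+\zeta_j\le2d$ and $h+3\le2d$. So the Jacobian is at least $(2d)^{-(d+1)^2}\Gamma\ge(2d)^{-2K}\Gamma$. Changing variables,

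$$(2d)^{-2K}\,\Gamma\int_\Theta\prod_{i=0}^d\mathbf 1_S(x_i,f_\theta(x_i))\,d\theta\le\prod_{i=0}^d\int_{\mathbb R}\mathbf 1_S(x_i,y)\,dy.$$

Integration over $x_0,\dots,x_d$ yields

$$\int_\Theta\int_{X_\theta^{d+1}}\Gamma\,dx_0\cdots dx_d\,d\theta\le(2d)^{2K}|A|^{d+1}.\tag{6}$$

Choose $x_0,\dots,x_d\in X_\theta$ in turn, each at distance at least $\lambda/(4d)$ from the earlier ones. At every step a set of measure at least $\lambda/2$ is available. The inner integral in (6) is therefore at least

$$(\lambda/2)^{d+1}\big(\lambda/(4d)\big)^{d(d+1)/2}\ge\big(\lambda/(4d)\big)^K,$$

and (5) follows. □

### 2.4 CONCLUSION

*Proof of Theorem 1.1.* Put $\gamma=1/(2K(d+1))$. Take the geometric mean of the bounds in Lemmas 2.4 and 2.5, with weights $\gamma$ and $1-\gamma$. Since $6(h+3)^{1/4}\le16d^3$, the rectangle hypothesis of Proposition 2.3 holds with

$$\eta=16d^3\delta^{\gamma/4},\qquad\alpha=(1-\gamma)\frac{d+1}K,\qquad\beta=(1-\gamma)\Big(1-\frac1K\Big).$$

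These exponents satisfy

$$\alpha+d\beta=(1-\gamma)\Big(d+\frac1K\Big)\ge d+\frac1{2K}.$$

Consequently $\log r=O(K\log L)=O(d^3\log d)$ and $\log M=O(h^5)$. Since $\gamma$ is of order $h^{-3}$ and $b=N/(2h+3)$, we also have $\log_2\eta\le O(\log d)-\Omega(N/h^4)$. All implied constants are absolute.

Let $E$ be the set accepted by the transformer. The sets $\{z_\rho=0\}$ and $\{z_\rho=1\}$ are rectangles. On each of them, Proposition 2.1 describes $E$ by a tree of depth $O(t)$. Proposition 2.3 now gives $|\Psi(E)|\le2M^{O(t)}\eta$, which is the required bound. □

## 3 THE UPPER BOUNDS

### 3.1 WITH ONE MORE HEAD

*Proof of Theorem 1.2.* We must decide whether

$$S=(h+3)y+\theta_0-2-\sum_{j=1}^h\frac{1+\theta_j}{x+2j+\theta_{h+j}}$$

is positive. At a given length, choose $\varepsilon>0$ smaller than every positive value of $S$. Then $S-\varepsilon$ is never zero and gives the same decision, so it suffices to approximate $S-\varepsilon$ closely enough.

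One embedding coordinate is constantly $1$ and serves as the query of every head. Each head has two more coordinates, the key $\log w_i+z_i\log\lambda$ and the value $\nu_i+mz_i$. Here the $w_i$ are positive and sum to $1$, and $\lambda,m$ are independent of $N$. This embedding is additive and has dimension $2h+3$. The head outputs

$$\frac{\sum_iw_i\nu_i+\sum_iw_i\big((\lambda-1)\nu_i+\lambda m\big)z_i}{1+(\lambda-1)\sum_iw_iz_i}.\tag{7}$$

Each of $x,y,\theta_0,\dots,\theta_{2h}$ is a convex combination of input bits. Hence $\sum_iw_iz_i$ can approximate any convex combination of these numbers, uniformly in $z$.

For head $0$, take $\lambda=1$, $m=h+4$ and $\nu_i=-2-\varepsilon$. As $\sum_iw_iz_i$ tends to $((h+3)y+\theta_0)/(h+4)$, the output tends to $(h+3)y+\theta_0-2-\varepsilon$.

For head $j\ge1$, write $\theta_j=\sum_ic_iz_i$ and take

$$\lambda=1+\frac1j,\qquad m=\frac{j-1}{2j(j+1)},\qquad\nu_i=\frac{c_i}{2w_i}-(j+1)m.$$

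Since $\sum_i c_i=1$, the numerator of (7) is exactly $(1+\theta_j)/(2j)$. As $\sum_iw_iz_i$ tends to $(x+\theta_{h+j})/2$, the output tends to $(1+\theta_j)/(x+2j+\theta_{h+j})$.

With weights close enough to these limits, the affine readout $\mathcal H_0-\sum_{j\ge1}\mathcal H_j$ has the sign of $S-\varepsilon$ on every input. □

### 3.2 WITH ONE HEAD AND LINEARLY MANY NEURONS

*Proof of Theorem 1.3.* A head with values $z_i$ and attention weights proportional to $2^{i-1}$ outputs a constant multiple of $X=\sum_i2^{i-1}z_i$. The top bit is

$$z_N=\operatorname{ReLU}(X-2^{N-1}+1)-\operatorname{ReLU}(X-2^{N-1}).$$

Subtracting $2^{N-1}z_N$ and repeating recovers all the bits with $2N$ neurons.

If the network has computed a quantity $G$ with $|G|\le R$ on all inputs, then one more neuron gives

$$Gz_i=\operatorname{ReLU}(G+2Rz_i-R)-Rz_i.\tag{8}$$

So multiplication by an affine function of $z$ costs $N$ neurons.

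Freeze the original queries at their values for $z_\rho=\sigma$. Each coordinate of head $j$ is then a ratio of two affine functions of $z$, with a common positive denominator $Z_j$. Put $\Pi=\prod_jZ_j$. Both $\Pi$ and $\Pi$ times any head coordinate are products of $H$ affine functions. All $D+1$ of these cost at most $(D+1)HN$ neurons.

Run the original network on the rescaled coordinates, multiplying every bias by $\Pi$. Since ReLU is positively homogeneous, the result $G_\sigma$ is $\Pi$ times the original output whenever $z_\rho=\sigma$. Do this for both values of $\sigma$, and use (8) to output $G_0+z_\rho(G_1-G_0)$. □

The same argument gives the claim about $\mathsf{PowGraph}_k$ in the introduction. That language compares one count with the $k$-th power of another. One head outputs both counts, each has $O(\log N)$ bits, and (8) computes the power with $O(k\log N)$ neurons.

Moreover, one hidden layer of $2^N$ neurons interpolates any function of $X$. So the width bound $2^{\Omega(N)}$ is optimal up to the constant in the exponent.

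### 3.3 WITH ONE HEAD ON MOST INPUTS

In this section, probabilities and norms refer to the uniform distribution on the cube. We use the following fact.

For every $H$ and $\varepsilon>0$ there are $R$ and $\eta>0$ such that every polynomial $P$ of degree at most $H$ without zeros on the cube has a decision tree of depth at most $R$, querying single bits, with this property. With probability at least $1-\varepsilon$ over the leaf, the restriction $Q$ of $P$ to the leaf either has one sign with probability at least $1-\varepsilon$, or satisfies

$$\Pr\big[|Q|\le\eta\|Q\|_2\big]\le\varepsilon.\tag{9}$$

This is the regularity lemma of Diakonikolas et al. (2014), in the form given by Kane (2014, Proposition 15). At its regular leaves, (9) follows from the invariance principle of Mossel, O'Donnell and Oleszkiewicz and the Carbery–Wright inequality (see Kane, 2014, Theorem 12 and Lemma 8).

**Lemma 3.1.** *For every $H$ and $\varepsilon>0$ there is an $m$, independent of $N$, with the following property. If $P$ is a polynomial of degree at most $H$ in $2H$ affine functions of $z$, then some Boolean function of $m$ halfspaces agrees with $\mathbf 1\{P>0\}$ with probability at least $1-4\varepsilon$.*

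*Proof.* Lower the constant term of $P$ slightly, so that the predicate is unchanged and $P$ has no zeros on the cube. Take the tree above. It has bounded size, and its queries are halfspaces. It therefore suffices to handle each leaf satisfying (9) with error at most $3\varepsilon$. Normalize so that $\|Q\|_2=1$.

Assign the free variables at random to $k=\lceil4H^2/(\varepsilon\eta^2)\rceil$ groups. Obtain $Q'$ from the Fourier expansion of $Q$ by deleting every monomial with two variables in the same group. Each monomial is deleted with probability at most $H^2/k$. Hence some assignment has $\|Q-Q'\|_2^2\le\varepsilon\eta^2/4$, and then

$$\Pr\big[|Q-Q'|>\eta/2\big]\le\varepsilon.\tag{10}$$

Split each of the $2H$ affine functions into a sum of $k$ affine functions, one per group. Let $\mathcal V_i$ be the span of the products of at most $H$ of the summands belonging to group $i$, including the empty product. Then $\dim\mathcal V_i\le\binom{3H}H\le8^H$, and $Q\in\mathcal V_1\otimes\dots\otimes\mathcal V_k$.

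The map $Q\mapsto Q'$ is the tensor product of the orthogonal projections onto the affine functions of each group. So $Q'\in\mathcal W_1\otimes\dots\otimes\mathcal W_k$, where $\mathcal W_i$ is a space of affine functions of group $i$ with dimension at most $8^H$.

Choose an orthonormal basis of each $\mathcal W_i$. The products of one basis function from each group are orthonormal, and $\|Q'\|_2\le1$. Thus $Q'$ is a multilinear polynomial, with coefficients in $[-1,1]$, in at most $n=8^Hk$ affine functions of norm $1$.

By Markov's inequality, with probability at least $1-\varepsilon$ all these functions have absolute value at most $\sqrt{n/\varepsilon}$. On that box, the Lipschitz constant of the polynomial is bounded in terms of $H$ and $\varepsilon$. Comparing each function with a bounded number of thresholds therefore determines $Q'$ to within $\eta/2$. By (9) and (10), this estimate has the sign of $Q$ with probability at least $1-3\varepsilon$. □

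*Proof of Theorem 1.4.* Let the transformer have $H$ heads and $s$ neurons. Take the two trees from the proof of Proposition 2.1(a). The numerators and denominators in their tests are affine in $z$. After clearing denominators, acceptance is a Boolean function of $z_\rho$ and of fewer than $2^{s+2}$ predicates of the kind in Lemma 3.1.

Apply the lemma to each predicate with $\varepsilon/2^{s+4}$ in place of $\varepsilon$. With error at most $\varepsilon$, acceptance becomes a Boolean function of $m'$ halfspaces $g_i(z)>0$, where $m'$ does not depend on $N$. Scale each $g_i$ so that its positive values are at least $1$.

With a joint embedding, one head with uniform attention can output any affine function of $z$ in each coordinate. Let it output $g_1,\dots,g_{m'}$ and the $2^{m'}$ entries of the truth table of the Boolean function. The network computes $\mathbf 1\{g_i>0\}=\operatorname{ReLU}(g_i)-\operatorname{ReLU}(g_i-1)$ and looks up the corresponding entry. This lookup is one Boolean function of $m'+2^{m'}$ bits, so a single network serves every length. □

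## AI TOOLS USAGE

This paper was written by an AI model. The proofs have not been checked in a proof assistant.
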